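# Hessian Matrices of $C^{1,1}$ Functions on Uniformly Purely Unrectifiable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Hessian matrix of a $C^{1,1}$ function on $\mathbb R^p$ is built from the Hessians supplied by Rademacher's theorem. For $p\ge2$ we construct a uniformly purely unrectifiable set $E$ such that every $C^{1,1}$ function on $\mathbb R^p$ is twice differentiable on a dense subset of $E$, although some Lipschitz function has no directional derivative at any point of $E$. The Hessians on $E$ give the support function of the generalized Hessian matrix, at every point, in every direction $M$ that is not a definite matrix. No null set does this for a definite $M$. For nonsingular $M$, the infimum of the Hausdorff dimensions of the sets that do it is the larger inertia index of $M$. The existence of differentiability points extends to $p-1$ functions at once and to derivatives of higher order.

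## 1. Introduction

Hiriart-Urruty, Strodiot and Nguyen [9] based their second-order theory of $C^{1,1}$ functions on a first-order fact: the gradient, being locally Lipschitz, is differentiable almost everywhere. Limits of the resulting Hessians generate the generalized Hessian matrix $\partial^2f(x)$, which yields a Taylor expansion and optimality conditions. Discarding the Hessians on a null set changes nothing [7, 16]. We ask the opposite question. On how small a set, chosen before $f$, must Hessians exist, and how much of $\partial^2 f$ do they determine?

The first-order question has a long history. Preiss [13] found null sets containing a differentiability point of every real-valued Lipschitz function. Such sets can be compact and one-dimensional [6], or purely unrectifiable [5]. Preiss and Speight [14] treated mappings from $\mathbb R^p$ to $\mathbb R^n$ with $n<p$. Their theorem does not apply to gradients, for which $n=p$. Indeed, for every planar null set some Lipschitz self-map of the plane is differentiable at none of its points [1].

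All these results meet the same barrier. The set must come close, in a suitable sense, to containing curves. On a *uniformly* purely unrectifiable set, a real-valued Lipschitz function can fail to have even one directional derivative [1, 12].

We show that this barrier disappears at the second order. A single uniformly purely unrectifiable set carries enough Hessians of every $C^{1,1}$ function for the Taylor expansion, the convexity test and the optimality conditions of [9]. It determines the support function of $\partial^2f$ in every direction in which any null set does.

The reason can be seen in the plane. The mixed derivative $\partial_1\partial_2f$ is a derivative along horizontal lines and also a derivative along vertical lines. While maximizing it, we may therefore move alternately into thin, nearly horizontal strips and into thin, nearly vertical ones. No curve can follow both families.

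Our technique owes much to [11, 14]. From these works we take the maximization of a perturbed derivative and the maximal function estimate of a regularity defect. From [14] we also take the use of singular doubling measures. The new step is inequality (3.6). At an approximate maximizer, it bounds the full error of linear approximation by the error along a subspace. This allows us to change the subspace infinitely often.

Sect. 2 contains the definitions, the results and some examples. Sect. 3 proves the existence theorems. Sect. 4 proves that the restrictions on dimension and inertia are necessary.

## 2. The Generalized Hessian Matrix Relative to a Set

Throughout, $p\ge2$. Vectors, matrices and tensors carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $B(x,r)$ for an open ball, $P_\Pi$ for the orthogonal projection onto a subspace $\Pi$, and $\dim$ for Hausdorff dimension. For a symmetric matrix $M$, let $\iota(M)$ be the larger of the number of its positive eigenvalues and the number of its negative eigenvalues. Thus $M$ is (positive or negative) definite exactly when $\iota(M)=p$.

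### 2.1. *Definitions*

Let $\mathcal O\subset\mathbb R^p$ be open. The class $C^{1,1}(\mathcal O)$ consists of the differentiable functions with locally Lipschitz gradient. We denote by $D_f$ the set where $\nabla f$ is Fréchet differentiable.

**Definition 2.1.** For $E\subset\mathbb R^p$, $f\in C^{1,1}(\mathcal O)$ and $x_0\in\mathcal O$, put
$$\partial_E^2f(x_0)=\operatorname{co}\{\lim\nabla^2f(x_i)\mid x_i\to x_0,\ x_i\in E\cap D_f\}.$$
The choice $E=\mathbb R^p$ gives $\partial^2f(x_0)$. We say that $E$ *determines* the symmetric matrix $M$ if, for all $\mathcal O$, $f$ and $x_0$, the set $\partial^2_Ef(x_0)$ is nonempty and
$$\max_{A\in\partial^2_Ef(x_0)}\langle M,A\rangle=\max_{A\in\partial^2f(x_0)}\langle M,A\rangle .$$
In particular, $E\cap D_f$ is then dense in $\mathcal O$ for every $f$.

For a unit vector $\xi$ and $0<a<1$, a *$(\xi,a)$-curve* is a Lipschitz curve $\gamma$ with $\langle\gamma',\xi\rangle\ge a|\gamma'|$ almost everywhere. Its length in an open set $G$ is $\int_{\gamma^{-1}(G)}|\gamma'|$.

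**Definition 2.2** [1, 12]. A set $E$ is *uniformly purely unrectifiable* if, for all $\xi$, $a$ and $\varepsilon>0$, there is an open set $G\supset E$ in which every $(\xi,a)$-curve has length at most $\varepsilon$.

This property passes to subsets and to countable unions. Such sets are Lebesgue null and meet every rectifiable curve in zero length. We recall the following theorem of Maleva and Preiss [12].

**(MP)** *If $E$ is uniformly purely unrectifiable, there is a 1-Lipschitz function $g:\mathbb R^p\to\mathbb R$ that has no directional derivative, in any nonzero direction, at any point of $E$.*

### 2.2. *Main Results*

**Theorem 2.1.** *Let $k$ be an integer with $p/2\le k<p$, and let $\tau>0$. There is a uniformly purely unrectifiable Borel set $E\subset\mathbb R^p$, with $\dim E\le k+\tau$, that determines every $M$ with $\iota(M)\le k$.*

**Theorem 2.2.** *Suppose that $E$ determines $M$.*

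(a) *Then $\dim E\ge\iota(M)$.*

(b) *If $M$ is definite, $E$ meets every measurable set of positive Lebesgue measure.*

Part (b) is a variant of a theorem of Uy [15] on removable singularities. The two theorems together give the following.

**Corollary 2.1.** *A matrix is determined by some null set if and only if it is not definite, and one uniformly purely unrectifiable set determines all such matrices. If $\iota(M)\ge p/2$, in particular if $M$ is nonsingular, then*
$$\inf\{\dim E\mid E\text{ determines }M\}=\iota(M).$$

The next result concerns several functions and higher derivatives. By (MP), its analogue for $m=0$ fails even for one function.

**Theorem 2.3.** *There is a uniformly purely unrectifiable $G_\delta$ set $E\subset\mathbb R^p$ with the following property. Let $m\ge1$, and let $f_1,\dots,f_{p-1}:\mathcal O\to\mathbb R$ have locally Lipschitz derivatives of order $m$. Then the points of $E$ at which all these functions are $m+1$ times differentiable are dense in $\mathcal O$.*

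### 2.3. *Examples*

In these examples $E$ is any set given by Thm. 2.1.

**Example 2.1.** *Taylor expansion and optimality conditions.* The matrix $M=\frac12(uv^T+vu^T)$ has $\iota(M)\le1$. Hence the support bifunction of [9] is
$$f^{00}(x_0;u,v)=\max\{\langle Au,v\rangle\mid A\in\partial_E^2f(x_0)\},$$
and $\partial^2_Ef(x_0)u=\partial^2f(x_0)u$ for every $u$. Theorems 2.3, 3.1 and 3.2 of [9] involve a generalized Hessian only through such images. They therefore remain true with $\partial^2_E$ in place of $\partial^2$.

**Example 2.2.** *Convex functions.* Let $\mathcal O$ be convex. By Ex. 2.1 and [9, Ex. 2.2], a function $f\in C^{1,1}(\mathcal O)$ is convex if and only if $\nabla^2f(x)$ is positive semidefinite for all $x\in E\cap D_f$. Convexity is a property of restrictions to lines, yet it can be tested on a set that meets every line in zero length.

**Example 2.3.** *Proximal mappings and resolvents.* The proximal mapping of a proper lower-semicontinuous convex function is a Lipschitz gradient [9, Ex. 2.3]. It is therefore differentiable on a dense subset of $E$. This applies to the projection onto any nonempty closed convex set.

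Monotonicity alone is not enough. Take $g$ from (MP) and a unit vector $u$. The mapping $x\mapsto\frac12(x+g(x)u)$ is firmly nonexpansive, so it is the resolvent of a maximal monotone operator. It has no directional derivative, in any nonzero direction, at any point of $E$.

## 3. Existence of Hessian Matrices

A Borel measure $\mu$ on $\mathbb R^p$ is *$\kappa$-doubling* if
$$0<\mu(B(x,2r))\le\kappa\mu(B(x,r))<\infty\quad\text{for all }x\text{ and }r>0.$$
An open set $G$ is *$\kappa$-thick along* a subspace $\Pi$ if it has full measure for some $\kappa$-doubling measure that is invariant under translations by $\Pi$.

Both existence theorems follow from the next result. Its essential feature is that $\Pi$ may depend on $j$.

**Theorem 3.1.** *Let $\mathcal V$ be a linear space of $n\times p$ matrices, let $M_0\in\mathcal V$, and let $G_1,G_2,\dots$ be open subsets of $\mathbb R^p$. Assume:*

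(H) *There are $\kappa\ge2^p$ and a neighborhood $\mathcal N$ of $M_0$ in $\mathcal V$ such that, for every $j$, $M\in\mathcal N$ and $\delta>0$, the set $G_j$ is $\kappa$-thick along some subspace $\Pi$ satisfying*
$$|\langle M,X\rangle|\le\kappa|XP_\Pi|+\delta|X|\quad\text{for all }X\in\mathcal V.\tag{3.1}$$

*Let $F:\mathbb R^p\to\mathbb R^n$ be Lipschitz, let $D$ be its set of differentiability points, and suppose that $JF(x)\in\mathcal V$ for $x\in D$. Then, for every open ball $O$, the set $D\cap O\cap\bigcap_jG_j$ is nonempty, and $\langle M_0,JF\rangle$ has the same supremum on it as on $D\cap O$.*

### 3.1. *Estimates for the Error of Linear Approximation*

We may assume that $F$ is 1-Lipschitz. Put $s=2+2\log_2\kappa$ and $q=s^2$. In Sects. 3.1 and 3.2, the letter $C$ denotes constants depending only on $p$ and $\kappa$, and the matrices $A,A',A_i$ have operator norm at most 1. Define
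$$\Delta_\Pi(x,A,\rho)=\frac1\rho\max\{|F(y+z)-F(y)-Az|\ :\ |y-x|\le\rho,\ z\in\Pi,\ |z|\le\rho\},$$
$$\omega_\Pi(x,A,r)=\sup_{0<\rho\le r}\Delta_\Pi(x,A,\rho).$$
We omit the subscript when $\Pi=\mathbb R^p$. These quantities are at most 2 and have the following immediate properties.

(P$_1$) $|\Delta(x,A,\rho)-\Delta(x',A',\rho)|\le|A-A'|+2|x-x'|/\rho$. In particular, $\omega$ is lower-semicontinuous in $x$.

(P$_2$) $\Delta_\Pi(x',A,\rho)\le(\rho'/\rho)\Delta_\Pi(x,A,\rho')$ whenever $\rho+|x-x'|\le\rho'$.

(P$_3$) $F$ is differentiable at $x$ with $JF(x)=A$ if and only if $\omega(x,A,r)\to0$ as $r\to0$. For every $x\in D$ and every $A$, we have $|JF(x)-A|\le\sqrt p\,\omega(x,A,r)$.

The following lemma is a weighted form of [14, Lemma 3.2 and Prop. 3.3].

**Lemma 3.1.** *Let $\mu$ be $\kappa$-doubling, absolutely continuous and invariant under translations by $\Pi$. Given $B(x,r)$, put $\varphi(y)=[(1-|y-x|/r)^+]^q$. Let $\mathbb E$ denote the mean in $y$ for the probability measure proportional to $\varphi\mu$, and put $v=\mathbb E|JF(y)-A|^2$. Then:*

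(a) $|\mathbb E(JF(y)-A)P_\Pi|\le C\Delta_\Pi(x,A,r)$;

(b) $\Delta_\Pi(x,A,r/6)^s\le Cv$;

(c) $\mathbb E\,\omega_\Pi(y,A,r)^t\le C\big(v+\Delta_\Pi(x,A,2r)^t\big)$ *for $s\le t\le q$.*

*Proof.* The mapping $H(y)=F(y)-Ay$ is 2-Lipschitz. By doubling, $\int\varphi\,d\mu$ is comparable to $\mu(B(x,r))$.

For (a), put $\tilde H(y)=H(y)-H(y-P_\Pi(y-x))$. On $B(x,r)$ we have $|\tilde H|\le r\Delta_\Pi(x,A,r)$. For a unit vector $u\in\Pi$, the invariance of $\mu$ gives
$$\int\varphi\,(JF-A)u\,d\mu=-\int\tilde H\,\partial_u\varphi\,d\mu .$$
Since $|\partial_u\varphi|\le q/r$, (a) follows.

Next we show that, for all $y$ and $\rho$,
$$\Delta_\Pi(y,A,\rho)^{s/2}\le\frac C{\mu(B(y,3\rho))}\int_{B(y,3\rho)}|JF-A|\,d\mu.\tag{3.2}$$
Suppose that $d=\Delta_\Pi(y,A,\rho)>0$, the maximum being attained at $(y_1,z)$. For almost every $y_2$ in $B_1=B(y_1,d\rho/8)$,
$$\frac{d\rho}2\le|H(y_2+z)-H(y_2)|\le\rho\int_0^1|JF(y_2+\theta z)-A|\,d\theta .$$
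Integrating over $B_1$ and using invariance, we see that $\frac d2\mu(B_1)$ is at most the integral in (3.2). Doubling gives $d^{\log_2\kappa}\mu(B(y,3\rho))\le C\mu(B_1)$. This proves (3.2). Part (b) follows by the Cauchy–Schwarz inequality.

For (c), let $y\in B(x,r)$ and $\ell=r-|y-x|$, so that $\varphi(y)=(\ell/r)^q$. If $\ell/6\le\rho\le r$, then (P$_2$) gives
$$\varphi(y)\Delta_\Pi(y,A,\rho)^t\le12^t\Delta_\Pi(x,A,2r)^t .$$
If $\rho<\ell/6$, then $\varphi\ge2^{-q}\varphi(y)$ on $B(y,3\rho)$, and (3.2) gives
$$\varphi(y)\Delta_\Pi(y,A,\rho)^t\le C\big[\mathcal M_\mu(\varphi^{1/2}|JF-A|)(y)\big]^2 .$$
Here $\mathcal M_\mu$ is the Hardy–Littlewood maximal operator, whose norm on $L^2(\mu)$ is at most $C$. Take the supremum over $\rho$ and integrate. □

### 3.2. *Proof of Thm. 3.1*

We use a perturbation scheme in the manner of Borwein and Preiss [4]. Let $0<\lambda\le\alpha\le1$ and $\lambda_i=2^{-i}\lambda$. Given matrices $A_i\in\mathcal V$ and radii $r_i>0$, define bounded Borel functions on $D$ by
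$$\pi_i(x)=|JF(x)-A_i|^2+\big[(\omega(x,A_i,r_i)-|JF(x)-A_i|)^+\big]^q,$$
$$\Phi_j(x)=\langle M_0,JF(x)\rangle+2\alpha|JF(x)|^2-\sum_{i=1}^j\lambda_i\pi_i(x),\qquad j\ge0.$$

**Lemma 3.2.** *There is $c\in(0,1)$, depending only on $p$ and $\kappa$, such that the following holds for all sufficiently small $\alpha$ and for $\lambda=c\alpha^{s+1}$. For every $\Phi=\Phi_j$, whatever the $A_i$ and $r_i$, every $G=G_l$ and every open ball $O$,*
$$\sup_{D\cap O\cap G}\Phi=\sup_{D\cap O}\Phi .$$

*Proof.* Let $0<\delta<1$. Choose $x\in D\cap O$ with $\Phi(x)>\sup_{D\cap O}\Phi-\delta$, and put $A=JF(x)$. Choose $R>0$ with $B(x,R)\subset O$ and $\omega(x,A,4R)\le\delta/2$, and put $r=\delta R/7$. By (P$_2$),
$$\Delta(y,A,\rho)\le\delta\quad\text{for }y\in B(x,r),\ r\le\rho\le2R.\tag{3.3}$$

*Step 1: a lower estimate for $\Phi$ near $x$.* Let $x'\in D\cap B(x,\delta R)$ and $A'=JF(x')$. Applying (P$_1$) separately to the scales above and below $R$, we get
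$$\omega(x',A_i,r_i)\le\max\{\omega(x,A_i,r_i)+2\delta,\ \omega(x',A,R)+|A-A_i|\}.$$
Moreover $|A-A_i|-|A'-A_i|\le\sqrt p\,\omega(x',A,R)$ by (P$_3$). Hence
$$\pi_i(x')\le\psi_i(A')+C\delta+C\omega(x',A,R)^q,$$
where
$$\psi_i(X)=|X-A_i|^2+\big[(\omega(x,A_i,r_i)-|X-A_i|)^+\big]^q .$$
The function $X\mapsto-|X-A_i|$ is concave and 1-Lipschitz. The function $t\mapsto(t^+)^q$ is nondecreasing and $C^2$. So there is $Z_i\in\mathcal V$, independent of $x'$, with $|Z_i|\le C$ and
$$\psi_i(A')\le\pi_i(x)+\langle Z_i,A'-A\rangle+C|A'-A|^2 .$$
Put $M=M_0+4\alpha A-\sum_{i\le j}\lambda_iZ_i$. If $c$ is small, we obtain
$$\Phi(x')\ge\Phi(x)+\langle M,A'-A\rangle+\alpha|A'-A|^2-C\lambda\,\omega(x',A,R)^q-C\delta.\tag{3.4}$$
By the choice of $x$, this implies
$$\langle M,A'-A\rangle+\alpha|A'-A|^2\le C\lambda\,\omega(x',A,R)^q+C\delta.\tag{3.5}$$
Since $|M-M_0|\le C\alpha$, we have $M\in\mathcal N$ for small $\alpha$. Let $\Pi$ be the subspace given by (H) for $G$, $M$ and $\delta$.

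*Step 2: the error along $\Pi$ controls the full error.* We claim that
$$\omega(y,A,2R)^s\le C\alpha^{-1}\big(\omega_\Pi(y,A,r)+\delta\big)\quad\text{for all }y\in B(x,r).\tag{3.6}$$
Put $d=\omega(y,A,2R)$. The claim is clear if $d\le2\delta$. Otherwise choose $\rho\le 2R$ with $\Delta(y,A,\rho)>d/2$. By (3.3), $\rho<r$, so $B(y,6\rho)\subset B(x,\delta R)$.

Apply Lemma 3.1 to Lebesgue measure on the ball $B(y,6\rho)$, with $x'$ as the variable of integration. Part (b), for the subspace $\mathbb R^p$, gives $d^s\le Cv$. For $6\rho\le\rho'\le R$, (P$_2$) gives $\Delta(x',A,\rho')\le2d$. Part (c), again for $\mathbb R^p$, then gives
$$\mathbb E\,\omega(x',A,R)^q\le C(v+d^q)\le Cv .$$
Part (a), now for $\Pi$, together with (3.1) and (3.3), gives
$$|\mathbb E\langle M,A'-A\rangle|\le C(\Delta_\Pi(y,A,6\rho)+\delta)\le C(\omega_\Pi(y,A,r)+\delta).$$
Taking the mean in (3.5), we find
$$\alpha v\le C\lambda v+C(\omega_\Pi(y,A,r)+\delta).$$
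If $c$ is small, the term $C\lambda v$ is absorbed on the left. Since $d^s\le Cv$, (3.6) follows.

*Step 3: moving into $G$.* Let $\mu$ be a $\kappa$-doubling, $\Pi$-invariant measure carried by $G$. Let $\mu_\eta$ be its convolution with the uniform probability measure on $B(0,\eta)$. This measure is absolutely continuous. As an average of translates of $\mu$, it is also $\kappa$-doubling and $\Pi$-invariant.

Apply Lemma 3.1 to $\mu_\eta$ on $B(x,r)$, and let $\mathbb E$ and $v$ now refer to this choice. Raising (3.6) to the power $s$ and using (c) with $t=s$, we get
$$\mathbb E\,\omega(y,A,R)^q\le C\alpha^{-s}(v+\delta).$$
By (a) and (3.1), $|\mathbb E\langle M,JF(y)-A\rangle|\le C\delta$. If $c$ is small, the mean of (3.4) therefore gives
$$\mathbb E\,\Phi(y)\ge\Phi(x)+(\alpha-C\lambda\alpha^{-s})v-C\delta\ge\Phi(x)-C\delta .$$
This holds for every $\eta$. As $\eta\to0$, the measures $\varphi\mu_\eta$ converge weakly to $\varphi\mu$. Since $G$ is open, its probability tends to 1. As $\Phi$ is bounded, $\sup_{D\cap O\cap G}\Phi\ge\Phi(x)-C\delta$. Let $\delta\to0$. □

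We can now prove Thm. 3.1. Fix $\alpha$ and $\lambda$ as in Lemma 3.2. We define balls $O_j$ and data $A_j,r_j$ by induction, starting from $O_0=O$, and write $m_j=\sup_{D\cap O_j}\Phi_j$.

For $j\ge1$, Lemma 3.2 provides $x_j\in D\cap O_{j-1}\cap G_j$ with $\Phi_{j-1}(x_j)>m_{j-1}-\lambda_j/j$. Put $A_j=JF(x_j)$. Choose $r_j<1/j$ so that $\omega(x_j,A_j,r_j)^q\le1/j$ and the closure of $O_j=B(x_j,r_j)$ lies in $O_{j-1}\cap G_j$. Then
$$m_j\ge\Phi_j(x_j)\ge m_{j-1}-2\lambda_j/j.$$
Consequently, for $l>j$,
$$m_{j-1}-4\lambda_j/j\le\Phi_{l-1}(x_l)\le m_{j-1}-\lambda_j\pi_j(x_l).\tag{3.7}$$
Thus $\pi_j(x_l)\le4/j$. So there are numbers $\varepsilon_j\to0$ with
$$|A_l-A_j|\le\varepsilon_j,\qquad\omega(x_l,A_j,r_j)\le\varepsilon_j\qquad(l>j).$$
The points $x_l$ converge to some $\bar x\in O\cap\bigcap_jG_j$, and the matrices $A_l$ converge to some $\bar A$. By (P$_1$), $\omega(\bar x,\bar A,r_j)\le2\varepsilon_j$. Hence $\bar x\in D$ and $JF(\bar x)=\bar A$.

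Finally, (3.7) with $j=1$ gives $\Phi_0(x_l)\ge m_0-2\lambda$. Therefore
$$\langle M_0,\bar A\rangle\ge\sup_{D\cap O}\langle M_0,JF\rangle-2p\alpha-2\lambda .$$
Since $\alpha$ can be arbitrarily small, the theorem follows. □

### 3.3. *Construction of the Sets*

We use the following fact [10]: for every $\tau>0$, each Euclidean space has a doubling measure carried by a Borel set of Hausdorff dimension at most $\tau$. In particular, some null set $Y\subset\mathbb R$ carries a doubling measure.

Let $b=(\xi_1,\dots,\xi_p)$ be a basis of unit vectors. Choose $a\in(0,\frac12]$ such that $\max_i|\langle u,\xi_i\rangle|\ge2a|u|$ for all $u$. Let $\Xi_i$ be a countable dense subset of the spherical cap $\{|\xi|=1,\ |\xi-\xi_i|<a/2\}$, and put
$$N_i=\{x\mid\langle x,\xi\rangle\in Y\text{ for some }\xi\in\Xi_i\}.$$
Every open set containing $N_i$ is $\kappa$-thick along $\xi^\perp$ for all $\xi\in\Xi_i$, with a fixed $\kappa$. To see this, take the product of Lebesgue measure on $\xi^\perp$ and the measure carried by $Y$.

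Let $\xi\in\Xi_i$, and let $V\subset\mathbb R$ be open, with Lebesgue measure $|V|$. A $(\pm\xi_i,a)$-curve has length at most $2|V|/a$ in $\{x\mid\langle x,\xi\rangle\in V\}$. Since $Y$ is null and $\Xi_i$ is countable, there are open sets
$$G_{i,0}\supset G_{i,1}\supset\dots\supset N_i$$
such that these curves have length at most $2^{-l}$ in $G_{i,l}$. Put
$$H_l=\bigcap_{i=1}^pG_{i,l},\qquad E_b=\bigcap_{l\ge0}H_l .$$

The next lemma is an instance of the principle, from [1], that the aperture of the cones does not matter in Definition 2.2. We give a direct proof.

**Lemma 3.3.** *The set $E_b$ is uniformly purely unrectifiable.*

*Proof.* Fix a unit vector $\xi$, a number $\beta\in(0,1)$ and positive integers $N,L$. Put $c=a\beta/2$. Define decreasing open sets containing $E_b$ by $\Omega_0=\mathbb R^p$ and
$$\Omega_{j+1}=\bigcup_{l\ge0}\big(H_{l+L}\cap\{d_j>2^{-l}\}\big),\qquad d_j=\min\{1,\operatorname{dist}(\cdot,\mathbb R^p\setminus\Omega_j)\}.$$
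For every $i$ and every $t>0$,
$$\text{a }(\pm\xi_i,a)\text{-curve has length at most }2^{-L}t\text{ in }\Omega_{j+1}\cap\{d_j\le t\}.\tag{3.8}$$

Let $\gamma:[0,1]\to\mathbb R^p$ be a $(\xi,\beta)$-curve of unit speed. For a dyadic interval $I$, let $u_I$ be the mean of $\gamma'$ on $I$, so that $\beta\le|u_I|\le1$. Call $I$ *$j$-deep* if $\max_Id_j\circ\gamma>2|I|$.

The maximal $j$-deep intervals cover $\gamma^{-1}(\Omega_j)$. On each of them $d_j\circ\gamma\le4|I|$, because its parent is not $j$-deep. A $(j+1)$-deep interval is $j$-deep, and the chord of $\gamma$ over it lies in $\Omega_{j+1}$.

Fix a maximal $j$-deep interval $I$ and bisect it repeatedly. Stop at an interval $J$ if either

1. $J$ is $(j+1)$-deep, or
2. $J$ is not $(j+1)$-deep and one of its halves $J'$ satisfies $|u_{J'}-u_I|>c$.

Replace $\gamma$ by its chord over each stopping interval. The derivative of the resulting curve on $I$ is almost everywhere within $c$ of $u_I$. Hence this curve is a $(\pm\xi_i,a)$-curve for some $i$, and its speed is at least $\beta/2$. Its chords of the first kind lie in $\Omega_{j+1}\cap\{d_j\le5|I|\}$. By (3.8), the stopping intervals of the first kind have total length at most $10\cdot2^{-L}|I|/\beta$. Their union over all $I$ and all $j<N$ thus has measure at most $10N2^{-L}/\beta$.

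Let $t\in\gamma^{-1}(\Omega_N)$ be a nondyadic point outside this union. Let $I_j$ be the maximal $j$-deep interval containing it. For each $j<N$, the bisection of $I_j$ stops at an interval $J\supsetneq I_{j+1}$ of the second kind. The two halves of $J$ have means at the same distance from $u_J$. So the means over the dyadic intervals from $I_j$ down to $I_{j+1}$ form a set of diameter greater than $c/2$.

Consider the dyadic martingale of $\gamma'$. Stop it each time it has moved by more than $c/4$ from its previous stopping value. At $t$ there are at least $N$ such stops. By orthogonality of increments, the mean number of stops is at most $16/c^2$. We conclude that
$$|\gamma^{-1}(\Omega_N)|\le\frac{10N2^{-L}}\beta+\frac{16}{Nc^2}.$$
This bound does not depend on $\gamma$. It is arbitrarily small if we choose first $N$ and then $L$.

A $(\xi,\beta)$-curve has length at most $2R/\beta$ between any two visits to $B(0,R)$. Hence each $E_b\cap B(0,R)$ is uniformly purely unrectifiable, and so is $E_b$. □

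*Proof of Thm. 2.1.* Take a countable dense family of $k$-dimensional subspaces $\Pi$. In each $\Pi^\perp$ place an isometric copy $Y_\Pi$ of a fixed set of dimension at most $\tau$ that carries a doubling measure on $\mathbb R^{p-k}$. The union of the sets $\Pi+Y_\Pi$ has dimension at most $k+\tau$. It therefore lies in a $G_\delta$ set $Z$ with $\dim Z\le k+\tau$. Every open set containing $Z$ is thick along all these subspaces, with a fixed constant.

Since $p\le2k$, the nonsingular matrices with $\iota\le k$ are dense among all matrices with $\iota\le k$. Choose a countable dense family of them. Each member $M_0$ is indefinite because $k<p$, so the zeros of its quadratic form span $\mathbb R^p$. Choose a basis $b(M_0)$ of unit vectors among these zeros, and put
$$E=Z\cap\bigcup_{M_0}E_{b(M_0)} .$$
By Lemma 3.3, $E$ is uniformly purely unrectifiable. Also $\dim E\le k+\tau$.

Fix $M_0$, and let $\mathcal V$ be the space of symmetric matrices. We verify (H) for the sets $G_{i,l}$ associated with $b(M_0)$, together with a sequence of open sets whose intersection is $Z$. For symmetric $M,X$ and any subspace $\Pi$,
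$$|\langle M,X\rangle|\le2|M|\,|XP_\Pi|+|P_{\Pi^\perp}MP_{\Pi^\perp}|\,|X|.\tag{3.9}$$
This is where the symmetry of Hessians is used. Let $M$ be close to $M_0$.

- Since $M_0\xi_i\ne0$, the form of $M_0$ takes both signs on the cap around $\xi_i$. So the form of $M$ vanishes somewhere on that cap. Thus $|\langle M\xi,\xi\rangle|$ is arbitrarily small for suitable $\xi\in\Xi_i$. For the sets $G_{i,l}$ we take $\Pi=\xi^\perp$.
- The matrix $M$ has at least $p-k$ eigenvalues of each sign, so its form vanishes on a subspace of dimension $p-k$. For the open sets containing $Z$ we take $\Pi$ in our countable family, with $\Pi^\perp$ close to that subspace.

By (3.9), (H) holds.

Now let $f\in C^{1,1}(\mathcal O)$, and let $O$ be a ball whose closure lies in $\mathcal O$. After multiplying $f$ by a cutoff function, we may apply Thm. 3.1 to $F=\nabla f$. It shows that $E\cap D_f\cap O$ is nonempty and that
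$$\sup_{E\cap D_f\cap O}\langle M_0,\nabla^2f\rangle=\sup_{D_f\cap O}\langle M_0,\nabla^2f\rangle .$$
Both sides are continuous in $M_0$, so the equality holds for every matrix with $\iota\le k$. Shrinking $O$ to a point completes the proof. □

*Proof of Thm. 2.3.* Choose a basis $b$ among the vectors $p^{-1/2}(\pm1,\dots,\pm1,1)$, and put $E=E_b$. After a cutoff, the mapping $F=(D^mf_1,\dots,D^mf_{p-1})$ is Lipschitz. Its derivatives lie in the space $\mathcal V$ of $(p-1)$-tuples of symmetric tensors of order $m+1$.

For $X\in\mathcal V$, write $X[\xi]=X(\xi,\dots,\xi)\in\mathbb R^{p-1}$. Let $|\xi|=1$. Computing in an orthonormal basis that contains $\xi$, we get
$$|X-X[\xi]\otimes\xi^{\otimes(m+1)}|\le\sqrt{m+1}\,|XP_{\xi^\perp}|.$$
Hence
$$|\langle M,X\rangle|\le\sqrt{m+1}\,|M|\,|XP_{\xi^\perp}|+|M[\xi]|\,|X| .$$
Define $M_0$ by
$$M_0[u]=\big((u_i^2-u_p^2)\,u_p^{m-1}\big)_{i=1}^{p-1}.$$
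On the hyperplane $u_p=1$, the zeros $(\pm1,\dots,\pm1,1)$ of this mapping are nondegenerate. By the implicit function theorem, every $M$ near $M_0$ has a zero in each of the $p$ caps. So (H) holds for the sets $G_{i,l}$, and Thm. 3.1 applies in every ball whose closure lies in $\mathcal O$. □

## 4. Necessary Conditions on Determining Sets

We prove Thm. 2.2 by duality on the torus $\mathbb T=\mathbb R^p/\mathbb Z^p$. The Hessians of periodic $H^2$ functions form a closed subspace of the $L^2$ fields of symmetric matrices. Let $\mathcal C$ be a nonempty closed convex set of uniformly bounded fields. By separation, either $\mathcal C$ contains the Hessian of a periodic $C^{1,1}$ function, or there is a field $\sigma\in L^2$ with
$$\operatorname{div}\operatorname{div}\sigma=0,\qquad\sup_{X\in\mathcal C}\int\langle\sigma,X\rangle<0.\tag{4.1}$$

A periodic Hessian has mean zero. So for every periodic $f\in C^{1,1}$, each open unit cube contains a point $x_0\in D_f$ with $\langle M,\nabla^2f(x_0)\rangle\ge0$. To show that $E$ does not determine $M$, it therefore suffices to find such an $f$ with $\langle M,\nabla^2f\rangle\le-\frac12$ at all points of $E\cap D_f$ in one open unit cube.

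### 4.1. *Definite Matrices*

The following use of a weak-type estimate is a known argument for results like that of [15].

*Proof of Thm. 2.2(b).* By a linear change of variables and a change of sign, we may assume that $M=I$. Suppose that $E$ misses a compact set $K$ of positive measure, contained in an open unit cube. Let $\mathcal C$ consist of the fields $-I/p+Y$ with $|Y|\le\Lambda$ on $\mathbb T$ and $\operatorname{tr}Y=0$ off $K$.

Suppose that (4.1) holds. Put $w=(\operatorname{tr}\sigma)/p$ off $K$ and $w=0$ on $K$, and let $\sigma'=\sigma-wI$. The inequality in (4.1) reads
$$\Lambda\int|\sigma'|<\frac1p\int\operatorname{tr}\sigma .$$
The equation in (4.1) expresses $w-\int w$ as a sum of second-order Riesz transforms of the entries of $\sigma'$. These operators are of weak type $(1,1)$, and $w=0$ on $K$. Hence $|K|\,|\int w|\le C\int|\sigma'|$, with $C$ depending only on $p$. It follows that
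$$\frac1p\int\operatorname{tr}\sigma\le\Big(\frac C{|K|}+1\Big)\int|\sigma'| .$$
This is a contradiction for large $\Lambda$. So some periodic $f\in C^{1,1}$ has Laplacian $-1$ off $K+\mathbb Z^p$, where it is smooth. Thus $E$ does not determine $I$. □

**Remark 4.1.** In [9, Remark 3.2] it is asked whether $\partial^2f(x_0)$ contains a positive semidefinite matrix at a local minimum $x_0$. It does, by Bony's maximum principle [3] and separation. Unlike the conditions in Ex. 2.1, this condition cannot be read from any null set $E$. Choose $K$ above disjoint from $E+\mathbb Z^p$. At a minimum $x_0$ of the resulting periodic function, every matrix in $\partial^2_Ef(x_0)$ has trace $-1$.

### 4.2. *The Bound on the Dimension*

Dimension bounds for a single measure satisfying a linear differential constraint are given in [2], and concentrating sequences are studied in [8]. We need an estimate that is uniform over all fields $\sigma$, and we prove it directly.

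**Lemma 4.1.** *Let $\mathcal K$ be a compact set of symmetric matrices with $\iota\ge k\ge1$, and let $\theta>0$. There is a constant $C$ with the following property. Let $m$ be a positive measure of mass at most 1 on $Q=(0,1)^p$. Suppose that, for some $N\in\mathcal K$,*
$$\int\langle N,\nabla^2\psi\rangle\,dm=0\quad\text{for all }\psi\in C_c^\infty(Q).$$
*Then $m(B(y,r))\le Cr^k$ for all $r>0$ and all $y\in Q$ with $\operatorname{dist}(y,\partial Q)\ge\theta$.*

*Proof.* Choose orthonormal coordinates $(z,w)\in\mathbb R^k\times\mathbb R^{p-k}$, centered at $y$, that diagonalize $N$. They can be ordered so that the equation reads $L_zm=L'_wm$, with $L_z$ elliptic. The ellipticity constants and the coefficients are bounded in terms of $\mathcal K$.

For a smooth $\chi$ supported in $\{|w|<\theta/2\}$, let $m_\chi$ be the projection of $\chi m$ onto $\{|z|<\theta/2\}$. Then $L_zm_\chi=m_{L'\chi}$. By iteration, $L_z^km_\chi$ is a measure of bounded mass. Measures on $\mathbb R^k$ belong locally to $H^{-k}$. Interior elliptic estimates therefore bound $m_\chi$ in $H^k$, and so in $L^\infty$, on $\{|z|<\theta/4\}$. Taking $\chi\ge0$ equal to 1 near the origin gives the assertion. If $k=p$, no cutoff in $w$ is needed. □

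*Proof of Thm. 2.2(a).* Let $|M|=1$ and $k=\iota(M)$, and suppose that $\dim E<t<t'<k$. Put
$$\Sigma=\{-M+Y\mid\langle M,Y\rangle=0,\ |Y|\le\Lambda\}.$$
The support function of $\Sigma$ is
$$h(N)=-\langle M,N\rangle+\Lambda\,|N-\langle M,N\rangle M| .$$
The compact set $\{|N|=1,\ \iota(N)<k\}$ contains neither $M$ nor $-M$. We can therefore fix $\Lambda$ so that $h(N)\ge0$ whenever $\iota(N)<k$. Lemma 4.1 then applies to $\mathcal K=\{|N|\le1,\ h(N)\le-\frac14\}$.

Cover the image of $E$ in $\mathbb T$ by open balls of radii $r_i<1$ with $\sum r_i^t<\eta$, where $\eta$ will be chosen below. Let $G$ be their union. Let $\mathcal C$ consist of the fields with $\operatorname{dist}(X,\Sigma)\le\frac12$ on $G$ and $|X|\le\Lambda+\frac32$ off $G$.

If $\nabla^2f\in\mathcal C$, then $\langle M,\nabla^2f\rangle\le-\frac12$ at every point of $G\cap D_f$, since the Hessian at such a point is the limit of its means over small balls. In that case $E$ does not determine $M$. It remains to exclude (4.1) for small $\eta$.

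Suppose that (4.1) holds, and normalize $m=|\sigma|\,dx$ to have mass 1. Then
$$\int g<-\frac12,\qquad\text{where }g=h(\sigma)\text{ on }G,\quad g=(\Lambda+1)|\sigma|\text{ off }G.\tag{4.2}$$

Choose $\theta>0$ with $t'(1-5p\theta)\ge t$. Then choose an integer $n\ge1/\theta$ with $C(\sqrt p/n)^k<n^{-t'}$, where $C$ comes from Lemma 4.1. Consider a translate of the $n$-adic grid of $\mathbb T$. For a cube $Q$ with $m(Q)>0$, put $N_Q=m(Q)^{-1}\int_Q\sigma$.

Call a child of $Q$ *inner* if the distance from its center to $\partial Q$ is at least $\theta$ times the side of $Q$. The other children make up a proportion at most $4p\theta$. Given an integer $L$, call $Q$ *rough* if
$$\sum_{Q''}|N_{Q''}-N_Q|^2m(Q'')>m(Q)/L,$$
where $Q''$ runs over the descendants of $Q$ lying $L$ generations below it.

We claim that for some $L$, independent of $\sigma$, of $G$ and of the grid,
$$m(Q')\le n^{-t'}m(Q)\quad\text{if }N_Q\in\mathcal K,\ Q\text{ is not rough, and }Q'\text{ is an inner child.}\tag{4.3}$$
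Rescale such a cube $Q$ to the unit cube, with $m(Q)=1$. Since $\operatorname{div}\operatorname{div}\sigma=0$, every $\psi\in C_c^\infty((0,1)^p)$ satisfies
$$\Big|\int\langle N_Q,\nabla^2\psi\rangle\,dm\Big|\le C_\psi\,(n^{-L}+L^{-1/2}).$$
If (4.3) failed for every $L$, a weak limit would satisfy the hypothesis of Lemma 4.1 and give mass at least $n^{-t'}$ to the closure of an inner child. This contradicts the choice of $n$. Fix such an $L$.

The matrices $N_Q$ form a martingale for $m$, bounded by 1. By orthogonality of increments, $\sum_{Q\text{ rough}}m(Q)\le L^2$. So the points lying in more than $J$ rough cubes have $m$-measure at most $L^2/J$.

Let $Q_j(x)$ be the cube of generation $j$ that contains $x$. For fixed $x$ and a uniformly random translation of the grid, the events "$Q_j(x)$ is not an inner child" are independent, with a common probability at most $4p\theta$. Consider the probability that, for some $j$, more than $5p\theta j+J$ of the first $j$ events occur. By the strong law of large numbers it tends to 0 as $J\to\infty$, and it does not depend on $x$.

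By Fubini's theorem we can therefore fix $J$, independently of $\sigma$ and $G$, and then choose the grid so that the union $W$ of the two exceptional sets has $m(W)\le\frac18$.

Let $S$ be the set of points all of whose cubes satisfy $m(Q)>0$ and $N_Q\in\mathcal K$. For $x\in S\setminus W$, (4.3) gives
$$m(Q_j(x))\le n^{-t'(j-5p\theta j-2J)}\le n^{2Jk}\,n^{-tj}\quad\text{for all }j.$$
Hence $S\setminus W$ has $m$-measure at most $C'r^t$ in any ball of radius $r<1$, with $C'$ independent of $\sigma$ and $G$. Choose $\eta\le1/(8C')$. Then $m(S\cap G)\le\frac14$.

We have $g\ge-|\sigma|$ on $G$ and $g\ge0$ off $G$. Therefore $\int_Sg\ge-\frac14$.

The complement of $S$ is a disjoint union of cubes with $m(Q)=0$ or $h(N_Q)>-\frac14$. Since $g\ge h(\sigma)$ and $h$ is sublinear, $\int_Qg\ge-\frac14m(Q)$ on each of them. Altogether $\int g\ge-\frac12$, which contradicts (4.2). □

**Remark 4.2.** We have not decided whether $\tau=0$ is possible in Thm. 2.1. Our proof needs one doubling constant for all the sets $G_j$. Nor have we decided whether a *compact* purely unrectifiable set can contain a point of twice differentiability of every $C^{1,1}$ function.
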